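\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}{Claim}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathbb E}
\newcommand{\ERM}{\textup{\textsc{FO-Erm}}}
\newcommand{\RERM}{\textup{$(L,Q)$-\textsc{FO-Erm}}}
\newcommand{\MC}{\textup{\textsc{FO-Mc}}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Learn Properly or Memorise:\\ On the Limits of Learning First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the parameterized complexity of learning first-order queries in the framework of Grohe and Tur\'an. Over a structure with $n$ elements, a learner can always return $O(\log n)$ training examples, that is, $O(\log^2 n)$ bits, and leave all the work to whoever evaluates the hypothesis.

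We prove two results about arbitrary classes of structures closed under colourings. If the VC dimension on the class is not $o(\log n)$, then no fixed-parameter tractable learner is asymptotically more concise than this trivial one. The bound holds for weak learning in the realisable case and for every hypothesis language, however hard to evaluate. It rests on a worst-case assumption, a parameterized analogue of $\mathsf{coNP}\not\subseteq\mathsf{NP}/\mathsf{poly}$. On all remaining classes, proper agnostic learning reduces to model checking.

Under the assumption, proper learning and model checking are therefore tractable on exactly the same classes. On hereditary graph classes, either proper learning is tractable or memorising the sample is asymptotically optimal.
\end{abstract}

\section{Introduction}

We consider the problem of inferring a first-order query from labelled examples, in the setting of Grohe and Tur\'an~\cite{GT}. A finite \emph{background structure} $G$ with $n$ elements is given. A formula $\phi(\bar x;\bar y)$ and a tuple $\bar w$ of \emph{parameters} from $G$ define the concept $h_{\phi,\bar w}$, which accepts a tuple $\bar v$ if $G\models\phi(\bar v;\bar w)$. The learner sees random labelled tuples and has to produce a hypothesis that predicts the labels of further tuples.

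Van Bergerem, Grohe, and Ritzert~\cite{BGR} began the parameterized study of this task. In their empirical risk minimisation problem \ERM, one has to find a concept of almost minimum training error among those with $\ell$ parameters and quantifier rank $q$. This is \emph{proper} learning. Their relaxation \RERM\ lets the hypothesis use more parameters and a larger rank, within bounds $L$ and $Q$. They gave a fixed-parameter tractable (fpt) algorithm for the relaxation on nowhere dense classes, and they reduced the model-checking problem \MC\ to learning. They asked whether \ERM\ itself is tractable on nowhere dense classes, and whether learning is equivalent to model checking on all classes with reasonable closure properties.

The relaxation raises a further question. A hypothesis in a rich language can do part of the learner's work. At the extreme, the learner outputs its $O(\log n)$ examples, and this string of $O(\log^2n)$ bits is read as ``the first concept that fits these examples''. This \emph{memorising learner} is correct and efficient on all structures. We ask where an efficient learner can do better.

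\subparagraph*{Our Contributions}
We work with arbitrary classes of relational structures that are closed under adding unary relations (\emph{colour expansions}). The VC dimension of a fixed formula is always $O(\log n)$. A class has \emph{sublogarithmic VC dimension} if it is $o(\log n)$ for every formula. Our lower bound uses the following assumption.
\begin{itemize}
\item[(H)] For every $c$ there is a first-order sentence $\psi$ such that, for all sufficiently large $s$, nondeterministic circuits deciding $\psi$ on graphs with $s$ vertices have size at least $s^c$.
\end{itemize}
This is a parameterized, almost-everywhere form of the assumption behind lower bounds for kernelization. It holds if unsatisfiability of 3-CNF formulas with $N$ variables needs nondeterministic circuits of size $2^{\Omega(N)}$ for all large $N$: let $\psi$ say that there is no dominating set of size $k$, and use the reduction from~\cite{PW}.

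A \emph{weak learner} has to achieve expected error at most $0.49$ when the labels come from a concept $h_{\phi,\bar w}$. It may be randomised, and it may use any hypothesis language, even an undecidable one (see Section~\ref{sec:problems}).

\begin{theorem}\label{thm:hard}
Assume \textup{(H)}. Let $\CC$ be closed under colour expansions and not of sublogarithmic VC dimension. There is a $\delta>0$ with the following property. For every fpt weak learner on $\CC$, there is a formula $\phi(x;y)$ for which the learner outputs hypotheses of at least $\delta\log^2n$ bits on arbitrarily large structures from $\CC$.
\end{theorem}

The memorising learner matches this bound up to a constant factor. The theorem rules out \RERM\ for all $L$ and $Q$, even if they may depend on the accuracy. It also rules out formulas of bounded length with parameters in any stronger logic. In the proof, a learner with short outputs has to transmit $\Theta(\log n)$ bits, each masked by the answers to instances of model checking, and it has too little room to name these instances. Collisions between its outputs then reveal the answers.

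Our second result covers all other classes and needs no assumption.

\begin{theorem}\label{thm:easy}
Let $\CC$ be closed under colour expansions and of sublogarithmic VC dimension. Then \ERM\ on $\CC$ is fpt Turing reducible to \MC\ on $\CC$.
\end{theorem}

Both theorems use a structural result, Theorem~\ref{thm:traces}. It says that a formula behaves in only $n^{o(1)}$ ways on a set of $n^{o(1)}$ elements, unless colourings of the structure define all graphs of size $n^{\Omega(1)}$. Together they answer the first question of~\cite{BGR}, and they answer the second one, under (H), as far as tractability is concerned.

\begin{corollary}\label{cor:equiv}
Assume \textup{(H)}. On every class closed under colour expansions, \ERM\ is fixed-parameter tractable if and only if \MC\ is.
\end{corollary}

\begin{corollary}\label{cor:hered}
Let $\CC$ consist of the colour expansions of a hereditary graph class $\mathcal D$. If $\mathcal D$ is monadically dependent, in particular if it is nowhere dense, then \ERM\ is fixed-parameter tractable on $\CC$. Otherwise, assuming \textup{(H)}, the conclusion of Theorem~\ref{thm:hard} holds for $\CC$.
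\end{corollary}

Finally, the proof in~\cite{BGR} that \RERM\ is $\mathsf{AW}[*]$-hard on all graphs has a gap when extra parameters are allowed. In the appendix, we explain the gap and give a new proof.

\subparagraph*{Related Work}
The algorithmic study of the framework began with~\cite{GR}. Van Bergerem, Grohe, and Runde~\cite{BGRu} learn monadic second-order concepts on graphs of bounded clique-width from a sample of constant size. Theorem~\ref{thm:easy} follows this idea, but its samples are too large to be written into a formula.

Dreier, M\"ahlmann, and Toru\'nczyk~\cite{DMT24,DMT26} showed that monadic dependence is the limit of tractable model checking on hereditary graph classes. On monadically dependent classes, polynomial bounds on numbers of types~\cite{DMT26} and almost linear bounds on numbers of neighbourhoods~\cite{DMMPT,DuMT} are known. These results assume that only graphs of bounded size can be encoded. Theorem~\ref{thm:traces} is polynomial in that size. Our grids are finite versions of the coding configurations of Baldwin and Shelah~\cite{BS}.

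Lower bounds for arbitrary hypothesis languages usually require that hypotheses can be evaluated efficiently. They are then derived from cryptography~\cite{KV} or from the hardness of evaluating the concepts~\cite{Sch}. Neither argument applies to first-order hypotheses, which are themselves hard to evaluate. Hirahara~\cite{Hir} proved worst-case hardness of learning short programs by a different method. Our proof is closest to lower bounds for instance compression~\cite{FS}, especially to Drucker's use of statistical zero knowledge and the minimax theorem~\cite{Dru}; see also~\cite{Ball}.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$ and take logarithms to base $2$. Structures are finite and relational. The universe of $G$ is $V(G)$, and $n=|V(G)|\ge2$. A \emph{colour expansion} of $G$ adds unary relations. The structures in a class have a common finite set of non-unary relation symbols. Asymptotic statements about a class refer to its $\tau$-structures, for each fixed vocabulary $\tau$.

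\subparagraph*{Definability}
A relation on $V(G)$ is \emph{$p$-definable} if a first-order formula of length at most $p$ defines it in some colour expansion of $G$. In arguments about a fixed formula $\phi$, \emph{definable} means $p$-definable for some $p$ bounded in terms of $\phi$ alone. Every subset of $V(G)$ is definable, and boundedly many first-order operations preserve definability.

A \emph{$p$-definable $t$-grid} consists of distinct elements $z_{ab}$, for $a,b\in[t]$, on which the relations ``same first index'' and ``same second index'' are $p$-definable. Identify $a\in[t]$ with $z_{aa}$. Then a fixed formula defines every relation $R\subseteq[t]^2$ from the colour $\{z_{ab}\mid(a,b)\in R\}$. A class has \emph{polynomial grids} if, for some $\tau$, $p$, and $\mu>0$, it contains arbitrarily large $\tau$-structures with a $p$-definable $t$-grid where $t\ge n^\mu$.

A graph class is \emph{hereditary} if it is closed under induced subgraphs. It is \emph{monadically dependent} if there is no $p$ such that every graph is $p$-definable on a subset of some member. In that case its $p$-definable grids have bounded size for each $p$.

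\subparagraph*{Traces}
Let $\phi(\bar x;\bar y)$ be a formula with $|\bar x|=k$ and $|\bar y|=\ell$. The \emph{trace} of $\bar w\in V(G)^\ell$ on $U\subseteq V(G)^k$ is $\{\bar v\in U\mid G\models\phi(\bar v;\bar w)\}$. For $A\subseteq V(G)$, let $T_\phi(A)$ be the number of traces on $A^k$. The \emph{VC dimension} of $\phi$ in $G$ is the largest size of a set $U$ all of whose subsets are traces.

A \emph{box} is a product $A_1\times\dots\times A_k$ of subsets of $V(G)$, its \emph{sides}. If we order the sides arbitrarily, then every lexicographic initial segment of a box is a union of at most $k$ boxes. Hence it is definable, even if the orders are not.

\begin{fact}[{\cite[Lemma 10]{DEM}}]\label{fact:isolate}
For every indexed family of non-empty subsets of an $n$-element set, some set meets at least a $1/(150\ln n)$ fraction of them in exactly one element.
\end{fact}

\subparagraph*{Complexity}
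An fpt algorithm runs in time $f(\kappa)N^{O(1)}$ on inputs of size $N$ with parameter $\kappa$. As in~\cite{DMT26}, we do not require $f$ to be computable, since our classes are arbitrary. An fpt Turing reduction may only ask queries whose parameter is bounded in terms of $\kappa$. The problem \MC\ asks whether a $\tau$-structure satisfies a sentence $\psi$; its parameter is $|\psi|+|\tau|$.

A \emph{sampler} is a circuit, viewed as the distribution of its output on a uniformly random input. A nondeterministic circuit \emph{estimates} a quantity to within $\eta$ if it has a non-rejecting run and all such runs output the quantity with error at most $\eta$.

\begin{fact}[\cite{GV,For,AH}]\label{fact:entropy}
Nondeterministic circuits of size polynomial in $N/\eta$ estimate the Shannon entropy of a given sampler of size $N$ to within $\eta$.
\end{fact}

Indeed, the cited papers place the promise problem of comparing two entropies that differ by at least $1$ in $\mathsf{AM}\cap\mathsf{coAM}$, and $\mathsf{AM}\subseteq\mathsf{NP}/\mathsf{poly}$. The circuit takes $O(1/\eta)$ independent copies of the sampler, guesses their entropy, and verifies a lower and an upper bound. The following consequence is essentially due to Berman et al.~\cite{BDRV}.

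\begin{corollary}\label{cor:phi}
For a sampler of size $N$ that outputs a string $h$ and a sign $\sigma\in\{\pm1\}$, let $\Phi=\EE\big[\EE[\sigma\mid h]^2\big]$. Nondeterministic circuits of size polynomial in $N/\eta$ estimate $\Phi$ to within $\eta$.
\end{corollary}

\begin{proof}
Let $\tilde\sigma$ be $\sigma$ with probability $\theta$ and a fresh random sign otherwise. The Taylor expansion of the binary entropy function at $1/2$ gives
\[
1-H(\tilde\sigma,h)+H(h)=1-H(\tilde\sigma\mid h)=\frac{\theta^2\Phi}{2\ln2}+O(\theta^4).
\]
Take for $\theta$ a power of $1/2$ that is a small constant factor below $\eta$, and estimate both entropies to within $\theta^3$.
\end{proof}

\section{Learning Problems}\label{sec:problems}

Let $\mathcal H_{k,\ell,q}(G)$ be the set of all $h_{\phi,\bar w}$ where $\phi(\bar x;\bar y)$ has quantifier rank at most $q$, $|\bar x|=k$, and $|\bar y|=\ell$. We keep formulas in a computable normal form, so there are finitely many for given $\tau,k,\ell,q$. The \emph{training error} of a hypothesis is the fraction of the given examples that it misclassifies.

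\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\ERM\\[2pt]
\textbf{Input} A $\tau$-structure $G$, a sequence of $m$ examples from $V(G)^k\times\{0,1\}$, numbers $k,\ell,q$, and $\epsilon>0$.\\
\textbf{Parameter} $k+\ell+q+|\tau|+1/\epsilon$.\\
\textbf{Problem} Find a member of $\mathcal H_{k,\ell,q}(G)$ whose training error exceeds the minimum over $\mathcal H_{k,\ell,q}(G)$ by at most $\epsilon$.
\end{minipage}}
\end{center}

The problem \RERM\ has the same error requirement, but its output may have $L(k,\ell,q)$ parameters and quantifier rank $Q(k,\ell,q)$.

For the lower bound we use a much weaker notion. A \emph{hypothesis language} is an arbitrary map that assigns a Boolean function on $V(G)^k$ to each structure $G$, formula $\phi(\bar x;\bar y)$, and bit string $h$. An \emph{fpt weak learner} on $\CC$ is a randomised algorithm together with a hypothesis language. The algorithm receives a $\tau$-structure $G\in\CC$ and a formula $\phi$. It may request independent samples from an unknown distribution on $V(G)^k$, labelled by an unknown concept $h_{\phi,\bar w}$. After at most $f(|\phi|+|\tau|)\,n^{O(1)}$ steps it outputs a string. Whenever $n$ is large enough in terms of $\phi$ and $\tau$, the expected probability that this hypothesis misclassifies a fresh example must be at most $0.49$, for all distributions and all $\bar w$.

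By uniform convergence for finite hypothesis classes~\cite[Chapter 4]{SB}, the memorising learner is an fpt weak learner with outputs of $O(k\ell\log^2n)$ bits. For the same reason, an fpt algorithm for \RERM, run on $n$ examples with $\epsilon=1/4$, is an fpt weak learner. For each fixed $\phi$ and $\tau$, its outputs have $O(\log n)$ bits.

\section{Traces and Grids}

\begin{theorem}\label{thm:traces}
For every formula $\phi(\bar x;\bar y)$ with $|\bar x|=k\ge1$ and $|\bar y|=\ell\ge1$, there is a $p$ such that the following holds. If $G$ has no $p$-definable $t$-grid, then for all non-empty $A\subseteq V(G)$,
\[
T_\phi(A)\le p\cdot\big(t^4|A|^{26k^2}\big)^{\ell}\cdot(\log n)^{\ell^2}.
\]
\end{theorem}

The main case is $\ell=1$. A set $U\subseteq V(G)^k$ \emph{separates} $Z\subseteq V(G)$ if the elements of $Z$ have pairwise distinct traces on $U$.

\begin{lemma}\label{lem:grid}
Let $\phi(\bar x;y)$ be a formula with $|\bar x|=k$, and let $t$ be large enough in terms of $k$. If a non-empty box $U$ separates a set $Z$ with $|Z|\ge t^4|U|^{26k}$, then $G$ has a definable $t$-grid.
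\end{lemma}

\begin{proof}
We divide $Z$ into cells and let each cell store a value by colouring a few of its elements. We first do this for a few large cells, in order to define a linear order on a sub-box of $U$. The order then lets us do it for many small cells.

Among all pairs $(U,Z)$ as in the lemma, choose one with $u=|U|$ minimum. Let $U=A_1\times\dots\times A_k$, and assume that $a=|A_1|$ is the largest size of a side. Since $t^4\le|Z|\le2^u$ and $u\le a^k$, both $a$ and $u$ are large.

A \emph{cell family} is a family of disjoint non-empty subsets of $Z$, called cells, such that lying in the same cell is a definable relation. The singletons form a cell family, and so does every subfamily of a cell family.

\begin{claim}\label{cl:bundle}
Let $s\ge2$ and $r\ge1$. A cell family with at least $2usr$ cells has $r$ disjoint subfamilies of $s$ cells each whose unions, called \emph{bundles}, form a cell family.
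\end{claim}

\begin{proof}
Mark one element of each cell. For $0\le j\le u$, let $z\sim_jz'$ if the marked elements $z,z'$ have the same trace on the lexicographically first $j$ tuples of $U$. Each $\sim_j$ is definable. Let $j(z)<u$ be the last $j$ for which the $\sim_j$-class of $z$ has size at least $s$. Some $j$ equals $j(z)$ for at least $2sr$ elements $z$. A $\sim_j$-class contains fewer than $2s$ of them, because they lie in at most two $\sim_{j+1}$-classes, both of size less than $s$. So at least $r$ classes of $\sim_j$ have size at least $s$. Take $s$ cells from each of $r$ such classes.
\end{proof}

A \emph{pointer system} is a cell family together with a set $D(Y)\subseteq\Omega$ of \emph{targets} for each cell $Y$, where $\Omega$ is $U$ or one of its sides. We require that for every subfamily and every choice of targets $d(Y)\in D(Y)$ for its cells, the relation $\{(z,d(Y))\mid z\in Y\}$ is definable. Bundles of a pointer system again form a pointer system, where a bundle has all targets of its cells.

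A \emph{$\rho$-memory} is a cell family such that, for every map $\kappa$ from cells to $[\rho]$, the relation $\{(z,z')\mid z\in Y,\ z'\in Y',\ \kappa(Y)\le\kappa(Y')\}$ is definable. By comparing $e$ maps lexicographically, we see that a $\rho$-memory is a $\rho^e$-memory for bounded $e$.

\begin{claim}\label{cl:memory}
A pointer system with at least $u^6r$ cells, each with at least $\rho^2$ targets, contains a $\rho$-memory with $r$ cells.
\end{claim}

\begin{proof}
By Claim~\ref{cl:bundle}, we can form $u^4$ bundles of $2r$ cells. Call a pair from $\Omega^2$ \emph{rare} if it lies in $D(B)^2$ for fewer than $u^2$ bundles $B$. There are at most $u^2$ pairs, so for some bundle $B$ no pair in $D(B)^2$ is rare. We can then assign distinct bundles to the pairs in $D(B)^2$ so that both entries of a pair are targets of its bundle. Let each assigned bundle point to these two entries. By colouring some of the assigned bundles, we can now define every binary relation on $D(B)$.

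Take a random map $\chi\colon D(B)\to[\rho]$. For a cell $Y$ of $B$, the probability that $\chi(D(Y))\ne[\rho]$ is at most $\rho e^{-\rho}<1/2$. Fix $\chi$ so that $r$ cells of $B$ satisfy $\chi(D(Y))=[\rho]$. Given $\kappa$, let each of these cells $Y$ point to a target $x$ with $\chi(x)=\kappa(Y)$. As the relation $\chi(x)\le\chi(x')$ is definable, they form a $\rho$-memory.
\end{proof}

Let $U'\subseteq U$ be a box, and let $x$ be in its $i$-th side. Call $(i,x)$ \emph{critical} for a cell $Y$ in $U'$ if two elements of $Y$ have different traces on $U'$, but equal traces once $x$ is deleted from side $i$. Then $x$ is the $i$-th entry of every tuple of $U'$ on which the two elements differ. So, by colouring two elements per cell, we see that for fixed $U'$ and $i$ the sets $D(Y)=\{x\mid(i,x)\text{ is critical for }Y\}$ make any cell family a pointer system.

\smallskip\noindent\emph{Step 1: ordering large cells.}
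By Claim~\ref{cl:bundle}, there is a cell family of $P=u^{11}$ cells of size $\lceil|Z|/u^{13}\rceil\ge t^4(u/\sqrt a)^{26k}$. By the minimality of $u$, no cell is separated by a box $A_1'\times A_2\times\dots\times A_k$ with $|A_1'|\le\sqrt a$.

Delete the elements of $A_1$ one at a time, always choosing one that is critical for the fewest cells in the current box. Let $m_j$ be this number of cells when $j$ elements remain. Consider two elements of a cell $Y$. Their traces become equal at the deletion of some $x$. At that moment $(1,x)$ is critical for $Y$, and they differ on a tuple with first entry $x$. So the elements that are critical for $Y$ when deleted form the first side of a box separating $Y$. It follows that $\sum_jm_j>P\sqrt a$.

Since $\sum_{j\le a}1/j\le1+\ln a$, there is a $j$ with $jm_j\ge2Pa^{1/3}$. In the box of that moment, $\sum_Y|D(Y)|\ge2Pa^{1/3}$. As $|D(Y)|\le a$, at least $P/a\ge u^{10}$ cells have at least $a^{1/3}$ targets. Claim~\ref{cl:memory} yields a $\rho$-memory $\mathcal Y$ with $u^4$ cells, where $\rho=\lfloor a^{1/6}\rfloor$. Because $\rho^{28k}\ge u^4$, a linear order on the cells of $\mathcal Y$ is definable.

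\smallskip\noindent\emph{Step 2: ordering a box.}
Start again from $U$. As long as some $(i,x)$ is critical for fewer than $u^2$ cells of $\mathcal Y$ in the current box, delete $x$ from side $i$. Let $U^*$ be the final box. There are at most $ku\le u^2$ pairs $(i,x)$. Hence there is a cell $Y^*\in\mathcal Y$ for which no deleted pair was critical when deleted, and $U^*$ still separates $Y^*$.

Each remaining pair is critical in $U^*$ for at least $u^2$ cells, so we can assign distinct such cells to the remaining pairs. Pointers transfer the order of these cells to each side of $U^*$. Thus a linear order on $U^*$ is definable.

\smallskip\noindent\emph{Step 3: the grid.}
Let $b=\lceil\log(t+1)\rceil$. We have $|Y^*|\ge t^4u^{13}\ge4u^8bt^3$. By Claim~\ref{cl:bundle}, $Y^*$ contains a cell family of $2u^7bt^2$ cells of size $t$. For such a cell $Y$, let $D(Y)$ consist of all tuples that are the least tuple of $U^*$ on which some two elements of $Y$ differ. This is a pointer system. Since $D(Y)$ separates $Y$, we have $|D(Y)|\ge\log t$.

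Claim~\ref{cl:memory} gives a $\lfloor\sqrt{\log t}\rfloor$-memory with $2ubt^2$ cells. It is also a $b$-memory, because $\lfloor\sqrt{\log t}\rfloor^3\ge b$. Form bundles $B_{ij}$ of $b$ cells each, for $i,j\in[t]$, and choose distinct non-empty sets $S_1,\dots,S_t\subseteq[b]$. Let $\kappa$ map the cells of $B_{ij}$ onto $S_i$, and let $\kappa'$ map them onto $S_j$. Two bundles have the same first index exactly if they carry the same set of $\kappa$-values, and this is definable. The same holds for second indices and $\kappa'$. One element from each bundle gives the grid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traces}]
We may assume that $t$ is large, at the cost of a constant factor. Put $B=t^4|A|^{26k^2}$. For $\ell=1$, Lemma~\ref{lem:grid} gives $T_\phi(A)\le B$.

Let $\ell>1$. A fixed element $z$ can be marked by a colour. So, by induction, the tuples starting with $z$ have $O(B^{\ell-1}(\log n)^{(\ell-1)^2})$ traces on $A^k$. Let $Z$ be a minimal set such that every trace belongs to a tuple starting in $Z$. It suffices to show that $|Z|\le B(150\ln n)^{\ell-1}$.

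Call a tuple starting with $z\in Z$ \emph{private} if no tuple starting in $Z\setminus\{z\}$ has the same trace. Being private is definable, and every $z\in Z$ starts a private tuple. We select private tuples one coordinate at a time, as in~\cite{DuMT}. Suppose that each remaining $z$ has a definable prefix of a private tuple. Apply Fact~\ref{fact:isolate} to the sets of possible next entries, use the resulting set as a colour, and keep those $z$ for which exactly one possible next entry is coloured.

In the end, we have a set $Z'\subseteq Z$ of size at least $|Z|/(150\ln n)^{\ell-1}$ and a definable map $\bar f$ that gives each $z\in Z'$ a private tuple starting with $z$. With respect to the formula $\phi(\bar x;\bar f(z))$, the box $A^k$ separates $Z'$. So $|Z'|\le B$ by Lemma~\ref{lem:grid}.
\end{proof}

\begin{corollary}\label{cor:three}
For a class $\CC$ closed under colour expansions, the following are equivalent.
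\begin{enumerate}
\item $\CC$ has sublogarithmic VC dimension.
\item $\CC$ does not have polynomial grids.
\item For every $\phi$, we have $T_\phi(A)\le|A|^{26k^2\ell}\,n^{o(1)}$ on $\CC$, uniformly over non-empty sets $A$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $t$-grid defines every binary relation on $[t]$, including one of VC dimension $\lfloor\log t\rfloor$. So (1) implies (2). By Theorem~\ref{thm:traces}, (2) implies (3). If the VC dimension is $d\ge1$, then (3) gives $2^d\le(kd)^{26k^2\ell}n^{o(1)}$, and hence $d=o(\log n)$.
\end{proof}

\section{The Hardness of Concise Learning}

In this section, we prove Theorem~\ref{thm:hard}. By Corollary~\ref{cor:three}, $\CC$ has polynomial grids. After passing to colour expansions and to a subsequence, we have arbitrarily large $G\in\CC$ of the same vocabulary in which the same formulas define a $t$-grid with $t\ge n^\mu$. For such a structure, we choose the following numbers.
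\begin{itemize}
\item Let $\gamma=1/50$ and $s=\lfloor t^{1/4}\rfloor$.
\item Let $d$ and $M$ be the largest powers of two with $d\le\frac12\log t$ and $M\le t^{1/4}$.
\item Let $\lambda=\frac{\gamma^2}{8}\log M-1$, and let $m$ be the least power of two with $m\ge8\lambda/\gamma^2$.
\end{itemize}
There is a $\delta>0$, depending only on $\mu$, such that $\delta\log^2n+1\le\lambda d$ for large $n$.

Suppose that some fpt weak learner violates the theorem for this $\delta$. Then, for every formula $\phi(x;y)$ and all large structures, its output is one of at most $2^{\lambda d}$ strings. Fix a sentence $\psi$ about graphs. We construct nondeterministic circuits of size $O(s^c)$ that decide $\psi$ on graphs with $s$ vertices, where $c$ does not depend on $\psi$. As $s$ takes infinitely many values, this contradicts~(H).

We write truth values and labels as $\pm1$. Thus the learner's hypothesis has expected correlation at least $\gamma$ with the target. Let $\mathcal F$ be the set of graphs on $[s]$, and let $g(F)$ be the truth value of $\psi$ in $F\in\mathcal F$.

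\subparagraph*{The Concepts}
Consider graphs $F_{ia}\in\mathcal F$, for $i\in[d]$ and $a\in[Mm]$. With a fixed number of colours, we encode the following binary structure in the grid. It contains a copy of every $F_{ia}$, and an element $v_{ia}$ linked to the vertices of this copy and to an element representing $i$. For each $\bar y\in\{\pm1\}^d$, it also has an element $w_{\bar y}$ linked to those $i$ with $y_i=1$. This takes $dMm(s+1)+d+2^d\le t$ elements.

There is a formula $\phi(x;y)$, depending only on $\psi$ and on the formulas for the grid, such that
\[
h_{\phi,w_{\bar y}}(v_{ia})=y_i\cdot g(F_{ia}).
\]

\subparagraph*{The Experiment}
A \emph{configuration} $\omega$ consists of graphs $F_{ia}$, labels $b_{ia}\in\{\pm1\}$, and, for each $i$, a partition of $[Mm]$ into \emph{blocks} $B_{i1},\dots,B_{iM}$ of size $m$. Only the graphs are encoded in the background structure.

Given $\omega$, choose $J_1,\dots,J_d\in[M]$ independently and uniformly. Run the learner for $\phi$ on the uniform distribution over the $dm$ examples $(v_{ia},b_{ia})$ with $a\in B_{iJ_i}$, and let $h$ be its output. We enforce the bounds on time and output length, so this is defined for all labels. The experiment has a sampler of size $O(n^{c_0})$, with $c_0$ independent of $\psi$. Given $G$ and its grid, this sampler can be computed from $\omega$ in polynomial time.

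Let $J_i'$ be drawn from the conditional distribution of $J_i$ given $h$ and $\omega$, independently of $J_i$ under this condition. For signs $y_{i1},\dots,y_{iM}$, let
\[
S_{ij}=\sum_{j'\ne j}y_{ij'}\Pr[J_i=j,\ J_i'=j'\mid\omega].
\]
This is a vote among the blocks that the output confuses with block $j$. It does not involve the sign $y_{ij}$, and $|S_{ij}|\le1/M$.

We can estimate $S_{ij}$ nondeterministically. For the sampler that outputs $h$ and the sign $y_{iJ_i}$, the quantity of Corollary~\ref{cor:phi} is
\[
\Phi=\sum_{j_1,j_2}y_{ij_1}y_{ij_2}\Pr[J_i=j_1,\ J_i'=j_2\mid\omega].
\]
These probabilities are symmetric in $j_1$ and $j_2$. So, with $\omega$ fixed, $4S_{ij}$ is the value of $\Phi$ for $y_{ij}=1$ minus its value for $y_{ij}=-1$.

Now let $\nu$ be any distribution on $\mathcal F$. Draw the graphs $F_{ia}$ from $\nu$, and draw the partitions and the signs $y_{ij}$ uniformly, all independently. Put $b_{ia}=y_{ij}\,g(F_{ia})$ for $a\in B_{ij}$.

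\begin{lemma}\label{lem:vote}
For this random configuration, there are $i,j$ with $\EE[y_{ij}S_{ij}]\ge\gamma^2/(8M)$.
\end{lemma}

\begin{proof}
Let $y_i^*=y_{iJ_i}$. The learner's examples are labelled by the concept with parameter $w_{\bar y^*}$. Identifying $h$ with the function it denotes, we therefore have
\[
\EE\Big[\frac1{dm}\sum_i\sum_{a\in B_{iJ_i}}h(v_{ia})\,g(F_{ia})\,y_i^*\Big]\ge\gamma.
\]

We first show that $h$ carries information about $\bar y^*$. Let
\[
\hat y_i=\frac1{Mm}\sum_{a\in[Mm]}h(v_{ia})\,g(F_{ia})\in[-1,1].
\]
Condition on the graphs and on $\bar y^*$. This fixes the meaning of every output string, while the sets $B_{iJ_i}$ remain independent uniform $m$-element subsets of $[Mm]$. For a fixed string $h$, the expression in brackets has mean $\frac1d\sum_i\hat y_iy_i^*$. By Hoeffding's bound for sampling without replacement~\cite{Hoe}, its deviation from the mean is sub-Gaussian with variance proxy $1/(dm)$. The expected maximum of at most $2^{\lambda d}$ such deviations is at most $\sqrt{2\lambda/m}\le\gamma/2$.

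From now on, let $i\in[d]$ be uniformly random as well. We have shown that $\EE[\hat y_iy_i^*]\ge\gamma/2$. Since $\hat y_i$ is a function of $(h,\omega,i)$, and $\omega$ determines all signs, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:signal}
\EE[y_{iJ_i}y_{iJ_i'}]=\EE\big[\EE[y_i^*\mid h,\omega,i]^2\big]\ge\EE[\hat y_iy_i^*]^2\ge\gamma^2/4.
\end{equation}

On the other hand, $h$ is too short to identify the blocks. As $J_1,\dots,J_d$ are independent given $\omega$, we have $\sum_{e=1}^dI(J_e;h\mid\omega)\le H(h\mid\omega)\le\lambda d$. Fano's inequality gives
\begin{equation}\label{eq:fano}
\Pr[J_i=J_i']\le\frac{\lambda+1}{\log M}=\gamma^2/8.
\end{equation}
By \eqref{eq:signal} and \eqref{eq:fano},
\[
\EE\Big[\sum_jy_{ij}S_{ij}\Big]=\EE[y_{iJ_i}y_{iJ_i'}]-\Pr[J_i=J_i']\ge\gamma^2/8.
\]
The lemma follows by averaging.
\end{proof}

\subparagraph*{The Circuits}
A \emph{test} is a function $R\colon\mathcal F\to[-1,1]$ of the following form. Fix $i$, $j$, signs $y_{ij'}$ for $j'\ne j$, and a configuration in which the graph and the label at one position $(i,a)$ are left open. Then $R(F)$ is the value of $S_{ij}$ with $(F,1)$ in this position, minus its value with $(F,-1)$. There are finitely many tests, and the set of tests does not depend on $\nu$. Let $\beta=\gamma^2/(4Mm)$.

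\begin{lemma}\label{lem:test}
For every distribution $\nu$ on $\mathcal F$, some test $R$ satisfies $\EE_{F\sim\nu}[g(F)R(F)]\ge\beta$.
\end{lemma}

\begin{proof}
For $i,j$ as in Lemma~\ref{lem:vote}, we have $\EE[S_{ij}\mid y_{ij}=1]-\EE[S_{ij}\mid y_{ij}=-1]\ge m\beta$. In the first term, the labels in block $B_{ij}$ are $g(F_{ia})$. In the second, they are $-g(F_{ia})$. Everything else has the same distribution.

Flip these $m$ labels one at a time. Some flip decreases the expectation by at least $\beta$. The graph $F$ at the flipped position has distribution $\nu$ and is independent of the partitions, the signs, and the other graphs and labels. Fix all these so that the expected decrease remains at least $\beta$. They specify a test $R$, and the decrease equals $g(F)R(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
By Lemma~\ref{lem:test} and the minimax theorem, there is a distribution on tests with $\EE_R[g(F)R(F)]\ge\beta$ for every $F\in\mathcal F$. Since $|\mathcal F|\le2^{s^2}$, Hoeffding's inequality and a union bound give $O(s^2/\beta^2)$ tests whose average $\bar R$ satisfies $g(F)\bar R(F)\ge\beta/2$ for every $F$.

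Hard-wire $G$, its grid, and these tests into a circuit. On input $F$, the circuit builds the four samplers for each test and estimates their values $\Phi$ to within $\beta/4$, using Corollary~\ref{cor:phi}. This determines $\bar R(F)$ to within $\beta/4$. The circuit accepts if the estimate is positive. So it has an accepting run exactly if $F\models\psi$.

Its size is bounded by a fixed polynomial in $s$, $1/\beta$, and the size of the samplers. Since $n\le(s+1)^{4/\mu}$, this is $O(s^c)$ with $c$ independent of $\psi$, which contradicts~(H).
\end{proof}

\section{Fixed-parameter Tractable Proper Learning}

We now prove Theorem~\ref{thm:easy}. Colours cannot in general describe a set of tuples, so we cannot hand the training sequence to a model checker. Instead, we use the model checker to list the traces on small parts of the sequence.

\begin{lemma}\label{lem:list}
Given $G$, $\phi$, and a non-empty set $A$, we can list all traces on $A^k$, each with a parameter tuple realising it, in time $f(|\phi|)\,(|A|^k\,T_\phi(A)\,\|G\|)^{O(1)}$. Here $\|G\|$ is the size of the encoding of $G$. The algorithm asks model-checking queries about colour expansions of $G$, with sentences of length bounded in terms of $\phi$.
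\end{lemma}

\begin{proof}
Go through $A^k$ in lexicographic order, and keep one tuple $\bar w$ for each trace on the current initial segment. Let $\bar v$ be the next member of $A^k$. For each $\bar w$, ask whether some $\bar w'$ agrees with $\bar w$ on the segment and differs from it on $\bar v$. The segment is a union of at most $k$ boxes, so this is a sentence of bounded length in a colour expansion. If $\bar w'$ exists, we find it with at most $\ell n$ further queries, fixing one entry at a time, and add it to the list. Finally, we compute the trace of each listed tuple with $|A|^k$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
The oracle lets us compute the training error of any given hypothesis. So it suffices to treat each of the boundedly many formulas $\phi$ separately, and we may assume that $k,\ell\ge1$ and $\epsilon\le1$. We shorten the training sequence by repeated halving, following Matou\v sek~\cite{Mat}. Let
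\[
\eta=\frac{\epsilon}{4\lceil\log(m+1)\rceil},\qquad s=\Big\lceil\frac{\ell\lceil\log n\rceil+1}{\eta^2}\Big\rceil.
\]

While more than $2s/\eta$ examples remain, do the following. Discard fewer than $2s$ examples and cut the rest into blocks of length $2s$. For each block, apply Lemma~\ref{lem:list} to the set of elements occurring in it. This lists all patterns of errors that concepts $h_{\phi,\bar w}$ make on the block; there are at most $n^\ell$.

Pair up the examples of the block, and suppose that we keep a random member of each pair. For a fixed pattern, the error rate changes by more than $\eta$ with probability at most $2e^{-2\eta^2s}<n^{-\ell}$. After any of the choices have been fixed, this probability is a sum of binomial terms and can be computed exactly. The method of conditional expectations thus finds a half of the block on which every error rate changes by at most $\eta$. Keep this half of each block.

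One round changes the training error of every $h_{\phi,\bar w}$ by at most $2\eta$, counting the discarded examples. There are at most $\log m$ rounds, so the total change is at most $\epsilon/2$. A last application of Lemma~\ref{lem:list} finds a tuple $\bar w$ that is optimal for the remaining examples. It is within $\epsilon$ of optimal for the original sequence.

Every set $A$ that we use has size at most $2ks/\eta$, which is polynomial in $k$, $\ell$, $1/\epsilon$, and $\log(n+m)$. Any power of $\log(n+m)$ is at most $n+m$ times a function of the exponent. By Corollary~\ref{cor:three}, $|A|^kT_\phi(A)$ is therefore at most $(n+m)^2$ times a function of the parameter. So the reduction is fpt.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equiv}]
Suppose that \MC\ is fixed-parameter tractable on $\CC$. If $\CC$ had polynomial grids, we could encode any graph on $[t]$ in a hard-wired $t$-grid and run the model checker. For infinitely many $t$, every sentence would then have circuits of size $O(t^c)$ with a fixed $c$, contrary to~(H). So Corollary~\ref{cor:three} and Theorem~\ref{thm:easy} apply.

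The converse is the reduction of~\cite[Section 4]{BGR} in the case without extra parameters, which is not affected by the gap discussed in the appendix. That case only uses colour expansions. It applies to every vocabulary if the elements chosen in the recursion are marked by singleton colours.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hered}]
If $\mathcal D$ is monadically dependent, then $\CC$ does not have polynomial grids. Moreover, \MC\ is fixed-parameter tractable on $\CC$, by \cite[Theorem 1.1]{DMT26} and its extension to binary structures stated there. So Theorem~\ref{thm:easy} gives an fpt algorithm for \ERM.

Otherwise, by~\cite{DMT24}, a fixed first-order interpretation produces every graph from a member of $\mathcal D$ of polynomial size. Applied to the incidence graphs of power sets, this gives a formula of VC dimension $\Omega(\log n)$ on arbitrarily large members. So Theorem~\ref{thm:hard} applies.
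\end{proof}

For effectively nowhere dense classes, the model-checking time~\cite{GKS} and the number of traces~\cite{PST} have computable bounds. There, the dependence of our algorithm on the parameter is computable, as required in~\cite{BGR}.

\section{Conclusion}

Under (H), logarithmic VC dimension forces every efficient learner to use as much space, up to a constant factor, as the memorising learner. Below this threshold, proper learning is no harder than model checking. On hereditary graph classes, nothing lies between the two cases: once proper learning is intractable, neither $o(\log n)$ extra parameters with a short formula nor a stronger logic restores tractability.

Two questions remain. First, we do not know whether Theorem~\ref{thm:hard} follows from an assumption about deterministic circuits. Nondeterminism is used only to estimate the collision probabilities. Second, Corollary~\ref{cor:equiv} is an equivalence of tractability. On classes with polynomial grids we show that both problems are hard, but we do not give a reduction from \ERM\ to \MC\ that stays inside the class.

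\appendix
\section{Appendix}

\subsection{Hardness with Extra Parameters on All Graphs}

When $L(1,0,q)>0$, the reduction in~\cite[Section 4]{BGR} asks the learner to distinguish the copies of a vertex $u$ from the copies of a vertex $v$ in a disjoint union of copies of $G$. Every such query is correctly answered by ``$x$ has the same $q^*$-type as $y$'', with a copy of $v$ as the parameter. This answer can be written down without looking at $G$, so it cannot help with model checking. The gap lies in the step that turns the answer into a local formula, which needs the truth values of sentences in the graph. The hardness theorem is nevertheless true. We combine the Ramsey argument of~\cite{BGR} with additional colours and with the pruning technique for membership comparable sets~\cite{AA,BKS,Ogi}.

\begin{proposition}
For all computable $L$ and $Q$, \MC\ is fpt Turing reducible to \RERM\ on the class of all coloured graphs.
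\end{proposition}

\begin{proof}
Consider a sentence $\exists x\,\psi(x)$. As in~\cite{BGR}, it suffices to shrink the set of candidates for $x$ to bounded size and then recurse. For an $s$ bounded in terms of the parameter, take any $2^s$ candidates $z_p$, indexed by $p\in\{0,1\}^s$. We find one that is not the only witness among them. This candidate can be deleted.

For $e\in[s]$, let $G_e$ be $G$ with a new colour $X=\{z_p\mid p_e=1\}$ and a new, specially coloured apex adjacent to all other vertices. Let $g_e=1$ if $X$ contains a witness, and $g_e=0$ otherwise. It suffices to find a $p\ne(g_1,\dots,g_s)$. The condition $g_e=1$ is expressed by a formula $\chi(x)$ about the apex, with all quantifiers relativised to its neighbours. Let $q^*$ be its rank, and put $\ell=L(1,0,q^*)$ and $q=Q(1,0,q^*)$. Let $K$ bound the number of rank-$q$ types of tuples of length at most $\ell$ in the vocabulary of the $G_e$. Choose $t$ with $2^{t-\ell}>K^\ell$. None of these numbers depends on $s$.

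Let $\widehat G$ be the disjoint union of copies $G_{je}$ of $G_e$, for $j\in[t]$ and $e\in[s]$, where all vertices of $G_{je}$ get a new colour $C_j$. For each $e_1<\dots<e_{2t}$, call the oracle with no parameters, rank $q^*$, and $\epsilon=1/(4t)$ on the following examples. For each $j$, the apex of $G_{je_{2j-1}}$ has label $0$, and the apex of $G_{je_{2j}}$ has label $1$.

Record the returned formula, the colour $C_j$ of each returned parameter, and which parameters lie in the same component. The number of possible records does not depend on $s$. So, by Ramsey's theorem, we can choose $s$ such that there are indices $a_1<b_1<c_1<\dots<a_t<b_t<c_t$ all of whose $2t$-element subsets have the same record.

We claim that $(g_{a_j},g_{b_j},g_{c_j})\ne(0,1,0)$ for some $j$; this yields the desired $p$. Suppose not, and consider the $2^t$ queries that use either $(a_j,b_j)$ or $(b_j,c_j)$ for each $j$. Each is consistent with a formula that applies $\chi$ or $\neg\chi$ according to the colour $C_j$. Hence each answer is consistent with its examples.

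At least $t-\ell$ of the colours $C_j$ contain no parameter. On the apices of the $G_{jb_j}$ for these $j$, the answers take at least $2^{t-\ell}$ different patterns of values. But rank-$q$ equivalence is preserved under disjoint unions. So, for a fixed record, these values are determined by the rank-$q$ types of the parameter subtuples in their components. There are at most $K^\ell$ choices for these types, a contradiction.
\end{proof}

\end{document}
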